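# Posterior Limits and a Phase Transition for the Time Lags of Delayed Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Miao and Li (2023) attached a *time lag* to each edge of a Hawkes network, proved that the lags are identifiable, and approximated their posterior variationally. We determine the *limit of the exact posterior* and the *optimal estimation rate* from one fully observed path of length $T\to\infty$. We use their delayed exponential kernel on a known strongly connected graph, with all parameters unknown. The results cover every stable parameter, and Lebesgue-almost every supercritical one, in the interior of the prior's support.

In a stable network the rate is $1/T$, and the limiting log-posterior is compound Poisson with drift. When the number of events grows as $N\asymp e^{\rho T}$, there is a *phase transition*. Order the characteristic roots by decreasing real part, and consider a node with $d$ parents. If the $3d$-th root has real part above $\rho/2$, the optimal rate for the node's lags is $N^{-(\operatorname{Re}z_{3d}/\rho-1/2)}$, and each lag has an asymptotically Gaussian posterior. Otherwise the optimal rate is only $1/\log N$, and the limit is built from exponentials of Brownian motions. Both phases occur on every such graph, and for one node the threshold is explicit.

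## 1 Introduction

Records of infections, treatments and messages consist of events that provoke further events. Hawkes processes describe this through triggering kernels, whose supports form a Granger causal graph. Yang, Miao and Li (2023) let each kernel switch on only after a *time lag*. They showed that the conditional intensity determines the lags, and they fitted Gaussian, exponential and log-normal approximations to the lag posterior.

Identifiability leaves two practical questions open: how accurately can a lag be learned, and what does its posterior look like? Standard likelihood theory does not answer them, because the intensity is discontinuous in the lag.

Their first motivating example, the time an infected person takes to become contagious, raises a further difficulty. This lag is needed most while an outbreak is growing, when the process is not stationary. Events are then exponentially numerous, but each has exponentially many possible causes.

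In this paper, we answer both questions for the delayed exponential kernel on a known strongly connected graph. In a growing network, the counts are a sum of exponential modes plus noise of size $e^{\rho t/2}$. Each mode that outgrows the noise gives one exponentially accurate equation for the kernels entering a node. A node with $d$ parents has $3d$ kernel parameters. With at least $3d$ such modes, its lags are learned at a polynomial rate in the number of events. With fewer, *the number of events must be squared to halve the error*.

We make three contributions. (*i*) For almost every supercritical parameter, we find the optimal rate and limiting posterior of every lag. (*ii*) We prove that the modes give independent equations almost everywhere, using the Ax–Schanuel theorem, so no rank condition has to be assumed. (*iii*) We obtain the corresponding result for all stable networks, and identify regimes where no unimodal density approximates the posterior. Earlier work is discussed in Appendix A.

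## 2 Preliminaries

**Hawkes Processes.** Fix a strongly connected directed graph on $U$ nodes, with at least one edge and with self-loops allowed. The counting process $N=(N_u)$ starts empty at time $0$, has history $\mathcal H_t$, and has intensities
$$\lambda_u(t)=\mu_u+\sum_{v\to u}\int_{[0,t)}g_{uv}(t-s)\,dN_v(s).$$
Let $G=[g_{uv}]$, with zeros off the edges, and let $\hat G(z)=\int_0^\infty e^{-zt}G(t)\,dt$. The *reproduction number* $R_0$ is the spectral radius of $\hat G(0)$. The process is *stable* if $R_0<1$ and *supercritical* if $R_0>1$.

## 3 Model: Time Lags with All Parameters Unknown

Following Yang, Miao and Li (2023), each edge carries the kernel
$$g_{uv}(t)=a_{uv}e^{-\beta_{uv}(t-\delta_{uv})}\mathbf 1\{t>\delta_{uv}\}.$$
The true parameter $\theta=(\mu,a,\beta,\delta)$ lies in the interior of a compact box $\Theta$ of positive vectors. The prior is a product of continuous positive densities, one for each node's baseline and incoming kernels. We observe $\mathcal H_T$.

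The posterior factorizes over nodes. We therefore fix a node $u$ with $d$ parents and write $\vartheta=(a_v,\beta_v,\delta_v)_{v\to u}\in\mathbb R^{3d}$. Primes denote candidate values, never derivatives. A candidate $\theta'=(\mu',\vartheta')$ for this node has intensity $\lambda'$ and likelihood ratio
$$Z_T(\theta')=\exp\Big(\int_0^T\log\frac{\lambda'}{\lambda_u}\,dN_u-\int_0^T(\lambda'-\lambda_u)\,dt\Big).$$

We call $\varepsilon_T$ the *optimal rate* for $\delta_v$ at $\theta$ if both of the following hold.

- **Upper bound.** Whenever $K_T\to\infty$, the posterior mass of $\{|\delta_v'-\delta_v|>K_T\varepsilon_T\}$ tends to $0$ in probability. The posterior median then has error $O_P(\varepsilon_T)$.
- **Lower bound.** For every $K>0$ there are parameters $\theta_T\to\theta$ with lag $\delta_v+K\varepsilon_T$ such that the laws of $\mathcal H_T$ under $\theta_T$ and $\theta$ are mutually contiguous. No estimator then has error $o_P(\varepsilon_T)$ under both.

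Convergence of a posterior density means convergence in law as a random element of $L^1$.

## 4 Visible Roots

Suppose $R_0>1$. The *growth rate* $\rho>0$ is the value at which $\hat G(\rho)$ has spectral radius one. Let $p>0$ satisfy $\hat G(\rho)p=p$ and $\sum_vp_v=1$. A *root* is a zero in $\operatorname{Re}z>0$ of
$$\chi(z)=\det(I-\hat G(z)),\qquad \hat g_{uv}(z)=\frac{a_{uv}e^{-z\delta_{uv}}}{z+\beta_{uv}}.$$
There are finitely many roots, since $\hat G(z)\to0$ as $|z|\to\infty$ in this half-plane. Every root other than $\rho$ has real part below $\rho$, since $|\hat g_{uv}(z)|<\hat g_{uv}(\rho)$ on every edge when $\operatorname{Re}z\ge\rho$ and $z\ne\rho$.

A root is *visible* if $\operatorname{Re}z>\rho/2$. List the visible roots with multiplicity as $z_1=\rho,z_2,\dots,z_m$, by decreasing real part, and put
$$\kappa_j=\operatorname{Re}z_j-\rho/2.$$
Choose $\xi_j\ne0$ with $\hat G(z_j)\xi_j=\xi_j$, taking $\xi_1=p$ and conjugate vectors for conjugate roots. The failure of a candidate to reproduce mode $j$ is
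$$\Phi_j(\vartheta')=\sum_{v\to u}\big(\hat g'_{uv}(z_j)-\hat g_{uv}(z_j)\big)\xi_{j,v}.$$
Let $J$ be the $m\times3d$ Jacobian of $\Phi$ at $\vartheta$. Call $\theta$ *regular* if the visible roots are simple, no root has real part $\rho/2$, and at each node every square submatrix of $J$ is invertible.

**Proposition 1 (Regularity).** *Lebesgue-almost every supercritical parameter is regular.*

**Proof Sketch.** In the parameters of one edge, each root satisfies Burgers' equation. This excludes linear relations among roots. Ax's theorem then excludes all algebraic relations beyond the characteristic equation, including the vanishing of a minor of $J$. See Appendix E.

## 5 Learning and Inference: The Posterior of the Time Lags

**Stable Networks.** In the stationary version of the process, let $\bar n_v$ be the rate of node $v$. Let $F_v$ be the Palm law of $\lambda_u(\delta_v)$ given a $v$-event at time $0$. Independently for each parent $v$, take Poisson points $(\tau_i,\ell_i)$ on $\mathbb R\times(0,\infty)$ with intensity $\bar n_v(\ell+a_v\mathbf 1\{\tau>0\})\,d\tau\,F_v(d\ell)$, and set
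$$Z_v^{\rm P}(s)=e^{a_v\bar n_vs}\prod_i\frac{\ell_i+a_v\mathbf 1\{\tau_i>s\}}{\ell_i+a_v\mathbf 1\{\tau_i>0\}}.$$

**Theorem 2 (Stable Networks).** *If $R_0<1$, the optimal rate for every lag is $1/T$. The posterior density of $s=T(\delta'-\delta)\in\mathbb R^d$ converges to the density proportional to $\prod_vZ_v^{\rm P}(s_v)$.*

**Growing Networks.** Let $B_v$ be independent two-sided standard Brownian motions, and set
$$Z_v^{\rm B}(s)=\exp\Big(\sqrt{\mathcal I_v}\,B_v(s)-\tfrac12\mathcal I_v|s|\Big),\qquad \mathcal I_v=a_v^2e^{-\rho\delta_v}\frac{p_v}{p_u}.$$
Let $\mathcal V\subset\mathbb R^d$ be the projection of the real kernel of $J$ onto the lag coordinates. The next theorem is our main result.

**Theorem 3 (Phase Transition).** *For Lebesgue-almost every $\theta\in\Theta$ with $R_0>1$, the following holds at each node, where $d$ is its number of parents.*

*(a) If $m\le2d$, the optimal rate for each lag is $1/T$. The posterior density of $s=T(\delta'-\delta)$ converges to the density proportional to $\prod_vZ_v^{\rm B}(s_v)$.*

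*(b) If $2d<m<3d$, the optimal rate is still $1/T$. Any $3d-m$ entries of $s$ are coordinates on $\mathcal V$. Their posterior density converges to the density proportional to the restriction of $\prod_vZ_v^{\rm B}(s_v)$ to $\mathcal V$.*

*(c) If $m\ge3d$, the optimal rate for each lag is $e^{-\kappa_{3d}T}$. The $L^1$ distance from its marginal posterior density to the set of Gaussian densities tends to $0$ in probability.*

*The lower bounds hold at every regular $\theta$.*

The total number of events satisfies $N_T\sim We^{\rho T}/\rho$ almost surely, with $W>0$ random. In terms of sample size, the two rates are therefore
$$\frac1{\log N_T}\quad(m<3d),\qquad\qquad N_T^{-(\operatorname{Re}z_{3d}/\rho-1/2)}\quad(m\ge3d).$$

**Proof Sketch.** The squared statistical distance from a candidate to the truth behaves like
$$\sum_{j\le m}e^{2\kappa_jT}|\Phi_j(\vartheta')|^2+T\big(|a'-a|^2+|\beta'-\beta|^2+|\delta'-\delta|\big).$$
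The first term confines the posterior to an exponentially thin tube around $\{\Phi=0\}$. Near $\vartheta$, this set is a point when $m\ge3d$. Otherwise it has dimension $3d-m$, and only the second term acts along it. When $m\le2d$, any small change of the lags can be compensated within this set by changing $a$ and $\beta$. Appendices B–D prove both theorems.

**Variational Approximations.** In Theorem 2 and Theorem 3(a) the posterior asymptotically factorizes across lags. Its factors, however, are far from the usual variational families.

**Corollary 4.** *In Theorem 2 and Theorem 3(a), the $L^1$ distance from the posterior density of a lag to the set of unimodal densities converges in law to an almost surely positive variable. Thus no Gaussian, exponential or log-normal approximation is asymptotically exact, however it is computed from the data.*

*Proof.* The unimodal densities form a closed subset of $L^1$ that is invariant under affine changes of variable. The function $Z_v^{\rm B}$ is continuous and monotone on no interval. The function $Z_v^{\rm P}$ increases strictly between infinitely many downward jumps. Neither agrees almost everywhere with a unimodal function, and the continuous mapping theorem applies. ∎

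## 6 Examples

### 6.1 A Single Outbreak

For one node with a self-loop, $R_0=a/\beta$. Let $b=\beta\delta$ be the ratio of the lag to the mean duration of excitation. For $r>0$ define
$$x_r=b+\tfrac r2,\qquad y_r=\sqrt{(b+r)^2e^r-x_r^2},\qquad \phi_b(r)=y_r+\arctan(y_r/x_r).$$
Both $y_r$ and $y_r/x_r$ increase strictly from $0$ to $\infty$. Let $r_c$ be the unique solution of $\phi_b(r)=2\pi$, and put $R_c(b)=(1+r_c/b)e^{r_c}$.

**Corollary 5.** *For one node and almost every supercritical parameter, case (a) of Theorem 3 holds if $R_0<R_c(b)$, and case (c) holds if $R_0>R_c(b)$.*

*Proof.* Put $r=\rho\delta$, so that $R_0=(1+r/b)e^r$ increases with $r$. With $x+iy=\delta(z+\beta)$, the characteristic equation reads $(x+iy)e^{x+iy}=(b+r)e^{b+r}$. Equating moduli defines a decreasing function $y(x)\ge0$ on $(0,b+r]$. Along it, $y+\arctan(y/x)$ decreases strictly to $0$, and solutions occur exactly at multiples of $2\pi$.

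Visibility means $x>x_r$, and $y(x_r)=y_r$. Hence $m=1$ if $\phi_b(r)<2\pi$, and $m\ge3$ if $\phi_b(r)>2\pi$. ∎

| $b=\beta\delta$ | 0.5 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| $R_c(b)$, rounded | 24.2 | 11.4 | 5.25 | 2.54 | 1.48 |

### 6.2 General Networks

**Slow Growth.** When $R_0=1$, Perron–Frobenius theory shows that $0$ is a simple zero of $\chi$ and its only zero with $\operatorname{Re}z\ge0$. By Hurwitz's theorem, nearby supercritical parameters have $m=1$. Every node is then in case (a).

**Sharp Kernels.** Fix the lags and a supercritical matrix $A=[a_{uv}/\beta_{uv}]$, and let all $\beta_{uv}\to\infty$. Then $\chi$ tends locally uniformly to $\chi_\infty(z)=\det(I-[A_{uv}e^{-z\delta_{uv}}])$, and $\rho\to\rho_\infty>0$. Simultaneous Diophantine approximation gives $\tau_n\to\infty$ with $\chi_\infty(\cdot+i\tau_n)\to\chi_\infty$. So $\chi_\infty$ has infinitely many zeros with real part arbitrarily near $\rho_\infty$.

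By Hurwitz's theorem, $m\to\infty$ and $\operatorname{Re}z_{3d}/\rho\to1$. Every node is eventually in case (c). Both phases therefore have positive measure on every graph.

## 7 Limitation

The graph is known and strongly connected, all event times are observed exactly, and growth does not saturate. The count $3d$ depends on the exponential form of the kernel. The limits are pointwise in $\theta$. We do not treat the null set where $R_0=1$ or where a root lies on $\operatorname{Re}z=\rho/2$. The supercritical consistency argument removes a further null set, which we do not describe explicitly.

## 8 Conclusion

For delayed exponential Hawkes processes on a known strongly connected graph, we found the optimal rate and limiting posterior of the lags at almost every parameter. During growth, one characteristic root decides whether a node's lags are learned polynomially or logarithmically in the number of events. Its index is three times the node's number of parents.

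## Appendix Overview

- Appendix A discusses *related work*.
- Appendix B proves two *general lemmas* on likelihoods and posteriors.
- Appendices C, D and E give the *detailed proofs* of Theorem 2, Theorem 3 and Proposition 1.

## A Related Work

**Inference for Hawkes Processes.** Ogata (1978) treats smooth stationary likelihoods. Duverger and Rousseau (2026) prove a semiparametric Bernstein–von Mises theorem, and Sulem et al. (2022) give variational concentration rates. Delattre and Fournier (2016) estimate a connection probability, including in supercritical networks. Yang, Miao and Li (2023) prove that the lags are identifiable. *These works do not give a rate or limit law for a lag.*

**Delay and Change-Point Estimation.** Brownian and Poisson likelihood limits go back to Ibragimov and Has'minskii (1981), whose scheme of local convergence and tail bounds we follow. Compound Poisson limits appear in threshold models (Chan, 1993). The closest results concern stochastic delay equations. Küchler and Kutoyants (2000) obtain the rate $1/T$ and a Brownian limit for an unknown delay in a stationary scalar equation. Gushchin and Küchler (1999) and Benke and Pap (2015) show that characteristic roots govern the estimation of coefficients in unstable equations with known delays. *Here the delays are unknown and the system is unstable at the same time, on an arbitrary strongly connected graph.*

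**Growing Populations.** The line $\operatorname{Re}z=\rho/2$ and the martingales $W_j$ used below belong to the fluctuation theory of branching processes; see Iksanov et al. (2021). Lockhart (1982) showed that a growing Galton–Watson process reveals little about its offspring law. Wallinga and Lipsitch (2007) and Griffin et al. (2011) describe the confounding between reproduction numbers and generation times during exponential growth. *Theorem 3 determines how fast this confounding resolves for the lags of the present model.*

## B Two General Lemmas

Constants $c,C>0$ may depend on $\theta$ and $\Theta$ and change between lines. Limits are taken along an arbitrary sequence $T\to\infty$. Write $M=N-\int\lambda\,dt$ and $\Delta=\lambda'-\lambda_u$. Convolutions at time $t$ integrate over $[0,t)$. Define the metric
$$D(\vartheta',\vartheta'')=\Big(|a'-a''|^2+|\beta'-\beta''|^2+\sum_v|\delta_v'-\delta_v''|\Big)^{1/2},$$
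and abbreviate $D=D(\vartheta',\vartheta)$. Let $j_v(\tau)=\mathbf 1\{\tau>\delta_v\}-\mathbf 1\{\tau>\delta_v'\}$, and let $\nabla$ be the gradient in $(a_v,\beta_v)$. Taylor's formula gives, uniformly in both parameters,
$$g_v'-g_v=(a_v'-a_v,\beta_v'-\beta_v)\cdot\nabla g_v-a_vj_v+O\big(D^2e^{-c\tau}+D|j_v|\big).\tag{1}$$

Take finitely many candidates $\theta^{(l)}$, possibly depending on $T$, and reals $c_l$. Set
$$\psi=\lambda_u\prod_l\big(\lambda^{(l)}/\lambda_u\big)^{ic_l}-\lambda_u-i\sum_lc_l\Delta^{(l)}.$$
Then
$$\psi=-\frac{(\sum_lc_l\Delta^{(l)})^2+i\sum_lc_l(\Delta^{(l)})^2}{2\lambda_u}+O\Big(\sum_l\frac{|\Delta^{(l)}|^3}{\lambda_u^2}\Big).\tag{2}$$
This is Taylor's formula when all $|\Delta^{(l)}|\le\lambda_u/2$. Otherwise the error term dominates the other terms.

**Lemma 6.** *Let $t_T\le T$ be deterministic, and let $X_T=\sum_lc_l\log(Z_T/Z_{t_T})(\theta^{(l)})$. Suppose $\int_{t_T}^T\psi\,dt\to A$ in probability, where either $A$ is constant or $t_T\to\infty$. Then $\mathbb E[e^{iX_T}\mid\mathcal H_{t_T}]\to e^A$ in probability.*

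*Proof.* With the candidates fixed, $\exp(iX_t-\int_{t_T}^t\psi)$ is a local martingale in $t\ge t_T$. Its modulus is continuous and nondecreasing. Stop it when the modulus reaches $K$, and let $\mathcal E_T$ be its final value. Then $\mathbb E[\mathcal E_T\mid\mathcal H_{t_T}]=1$.

On $\{|e^{-A}|<K\}$ we have $e^{iX_T}-e^A\mathcal E_T\to0$ in $L^1$. The bounded variable $e^A\mathbf 1\{|e^{-A}|<K\}$ is the $L^1$ limit of its conditional expectations given $\mathcal H_{t_T}$. Take conditional expectations, and then let $K\to\infty$. ∎

Now suppose a set $\mathcal N$ of candidates has coordinates $w\in\mathbb X_T\subset\mathbb X$. Here $\mathbb X$ is a Euclidean space or its product with a compact interval, and $\mathbb X_T$ eventually contains each compact subset. Suppose the prior density in these coordinates is proportional to $\pi_T$, which is uniformly bounded and converges locally uniformly to a positive continuous $\pi_\infty$. Consider two conditions.

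- **(L)** There is a positive measurable random field $Z$ with $\mathbb EZ(w)=1$ such that $(Z_T(w_T^{(l)}))_l\Rightarrow(Z(w^{(l)}))_l$ for any finitely many sequences $w_T^{(l)}\to w^{(l)}$.
- **(H)** For each $\epsilon>0$ there are $c,C$ and events $\Omega_T$, of probability at least $1-\epsilon$ for large $T$, on which
$$\int_0^T\big(\sqrt{\bar\lambda}-\sqrt{\lambda_u}\big)^2dt\ge c\operatorname{dist}(0,Q)-C.$$
This holds for all unit lattice cubes $Q$ meeting $\mathbb X_T$ and all measurable $\bar\lambda$ lying pointwise between the infimum and supremum of $\lambda'$ over $Q\cap\mathbb X_T$.

**Lemma 7.** *Under (L) and (H), the posterior density of $w$ given $\mathcal N$ converges to $Z\pi_\infty/\int Z\pi_\infty$. The laws indexed by any convergent sequence $w_T$ are mutually contiguous with the true laws.*

*Proof.* Contiguity is Le Cam's first lemma.

For the tails we use the mixture argument of Walker (2004). Let $\bar Z_t$ be the prior average of $Z_t$ over $Q\cap\mathbb X_T$. Since $dZ_t=Z_{t-}(\lambda'/\lambda_u-1)\,dM_u$, the process $\bar Z$ is the likelihood ratio of a predictable weighted average $\bar\lambda$ of the $\lambda'$. The process
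$$\bar Z_t^{1/2}\exp\Big(\tfrac12\int_0^t\big(\sqrt{\bar\lambda}-\sqrt{\lambda_u}\big)^2\Big)$$
is the likelihood ratio process of $\sqrt{\bar\lambda\lambda_u}$, so it is a nonnegative local martingale. Thus $\mathbb E[\mathbf 1_{\Omega_T}\bar Z_T^{1/2}]\le Ce^{-c\operatorname{dist}(0,Q)}$. Sum over cubes, using subadditivity of the square root. This shows that $\int_{|w|>K}Z_T\pi_T\to0$ in probability as $T\to\infty$ and then $K\to\infty$.

For convergent $w_T$, both $Z_T(w_T)$ and its limit have mean one, so the sequence is uniformly integrable. Applying (L) to two sequences with a common limit gives $\mathbb E|Z_T(w_T)-Z_T(\tilde w_T)|\to0$. Hence, on compact sets,
$$\lim_{\epsilon\to0}\limsup_T\sup_{|w-\tilde w|\le\epsilon}\mathbb E|Z_T(w)-Z_T(\tilde w)|=0.$$
Fatou's lemma gives the same property for $Z$. We may therefore approximate both fields by step functions on a fine grid, and these converge in law by (L). Together with the tail bound, this gives $Z_T\pi_T\Rightarrow Z\pi_\infty$ in $L^1(\mathbb X)$. Normalizing finishes the proof. ∎

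## C Detailed Proof for Stable Networks (Theorem 2)

**(*i*) Envelope.** In the cluster representation (Hawkes and Oakes, 1974), add immigrants at negative times. This gives a stationary ergodic process $N^*\ge N$. Its counts have all moments, because subcritical cluster sizes do. Its pair densities are bounded and its spectral density is positive definite (Hawkes, 1971). Only finitely many added events fall after time $0$. So the ergodic theorem, in both its time and Palm forms, applies to the averages below.

Put $\Lambda(t)=1+\sum_v\int e^{-c|t-s|}dN_v^*(s)$ with $c$ small. It changes by a bounded factor over bounded intervals. Up to a constant, it bounds every $\lambda'(t)$ and the number of events near $t$. Also $T^{-1}\int_0^T\Lambda^k$ converges almost surely for every $k$.

Let $y=(\mu'-\mu_u,a'-a,\beta'-\beta)$, and in this appendix include $|\mu'-\mu_u|^2$ in $D^2$. Let $V(t)$ be the gradient of $\lambda_u(t)$ in $(\mu_u,a,\beta)$, and put $n_v=j_v*dN_v$. By (1),
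$$\Delta=y\cdot V-\sum_va_vn_v+O\Big(D^2\Lambda+D\sum_v|n_v|\Big).\tag{3}$$
Each event contributes to $n_v$ for a time $|\delta_v'-\delta_v|$. Therefore $\int_0^T|n_v|\Lambda^k\le C|\delta_v'-\delta_v|\int_0^T\Lambda^{k+1}$. The same estimates hold around any candidate. Almost surely for large $T$, they give
$$\int_0^T\sup_{\theta'':\,D(\theta',\theta'')\le\epsilon}|\lambda'-\lambda''|^2\,\Lambda\,dt\le CT\epsilon^2\qquad\text{for all }\theta',\epsilon.\tag{4}$$

**(*ii*) Condition (H).** We claim that almost surely, for large $T$, every candidate satisfies $\int_0^T\Delta^2\ge cTD^2$.

Since the spectral density is positive definite, a nonzero affine filter of $N^*$ has positive second moment. So $T^{-1}\int VV^\top$ has a positive definite limit, and $T^{-1}\int\Delta^2$ has a positive limit whenever $D>0$. By (4), the latter convergence is uniform and its limit is continuous. This proves the claim on $\{D\ge\epsilon\}$ for any fixed $\epsilon$.

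For $D\le\epsilon$, square (3) and integrate. Since $n_v^2\ge|n_v|$, the squares of the main terms contribute at least $cTD^2$. The products $(y\cdot V)n_v$ and the terms involving the remainder contribute $O(TD^3)$. For $v\ne v'$, the integral $\int|n_vn_{v'}|$ is at most $D^2$ times the number of event pairs with $|s+\delta_v-s'-\delta_{v'}|\le2\epsilon^2$. That number is eventually at most $C\epsilon^2T$. Taking $\epsilon$ small proves the claim.

By Cauchy–Schwarz and (4),
$$\int_0^T\frac{\Delta^2}{\Lambda}\ge\frac{(\int_0^T\Delta^2)^2}{\int_0^T\Delta^2\Lambda}\ge cTD^2.$$
Use the coordinates $w=(\sqrt T\,y,\,T(\delta'-\delta))$ on the whole box. Unit cubes have $D$-diameter $O(T^{-1/2})$, and $TD^2\ge|w|-C$. Since $(\sqrt{\bar\lambda}-\sqrt{\lambda_u})^2\ge c(\bar\lambda-\lambda_u)^2/\Lambda$, the last display and (4) give (H).

**(*iii*) Condition (L).** Take candidates whose coordinates converge to $(y^{(l)},s^{(l)})$, and take $K>\max|s_v^{(l)}|$. To each event of a parent $v$, at time $t_0$, attach the window $t_0+\delta_v+[-K/T,K/T]$. We compute the limit of $\int_0^T\psi$.

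Outside the windows all $n_v$ vanish, and the integral of $\Lambda^2$ over the windows is $O(1)$. By (2) and (3), the part outside the windows converges to
$$-\tfrac12\Big(\sum_lc_ly^{(l)}\Big)^{\!\top}\Sigma\Big(\sum_lc_ly^{(l)}\Big)-\tfrac i2\sum_lc_l\,y^{(l)\top}\Sigma y^{(l)},$$
where $\Sigma$ is the stationary mean of $VV^\top/\lambda_u$.

Since pair densities are bounded, only $o(T)$ windows meet another window. As $|\psi|\le C\Lambda$, Cauchy–Schwarz shows that they contribute $o(1)$. In any other window, write $t=t_0+\delta_v+\tau/T$ and $\ell=\lambda_u(t_0+\delta_v)$. Up to $O(T^{-1/2}\Lambda)$,
$$\lambda_u(t)=\ell+a_v\mathbf 1\{\tau>0\},\qquad\lambda^{(l)}(t)=\ell+a_v\mathbf 1\{\tau>s_v^{(l)}+o(1)\}.$$
The gradient of $\psi$ in the intensities is $O(\Lambda)$, so the errors are negligible. By the Palm ergodic theorem, the windows contribute $\sum_v\bar n_v\iint\psi\,d\tau\,F_v(d\ell)$ in the limit, with these intensities inserted. This is the logarithm of $\mathbb E\exp(i\sum_{l,v}c_l\log Z_v^{\rm P}(s_v^{(l)}))$.

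Lemma 6 with $t_T=0$ gives (L), with limit
$$\exp\big(y\cdot\mathcal G-\tfrac12y^\top\Sigma y\big)\prod_vZ_v^{\rm P}(s_v),$$
where $\mathcal G$ is an independent centered Gaussian vector with covariance $\Sigma$. Apply Lemma 7 and integrate out $y$. ∎

## D Detailed Proof of the Phase Transition (Theorem 3)

Steps (*i*)–(*vii*) hold at every regular $\theta$.

**(*i*) Separating the visible modes.** Put $\Psi=\sum_{n\ge1}G^{*n}$ and $S(t)=\mu t+M(t)$, both zero at negative times. Then $dS=dN-(G*dN)\,dt$. Solving this renewal equation, as in Bacry et al. (2013), gives
$$\lambda=\mu+\Psi*dS,\qquad dN=dS+(\Psi*dS)\,dt.$$

At the simple root $z_j$, the residue of $(I-\hat G)^{-1}$ is $\xi_j\eta_j^\top$, where $\eta_j\ne0$ and $\eta_j^\top\hat G(z_j)=\eta_j^\top$. Choose $0<\sigma_0<\sigma<\rho/2$ so that all roots with real part at least $\sigma_0$ are visible. The transform of $\Psi-G$ is $\hat G^2(I-\hat G)^{-1}=O(|z|^{-2})$. Shifting the inversion contour to $\operatorname{Re}z=\sigma_0$ gives
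$$\Psi(t)=\sum_je^{z_jt}\xi_j\eta_j^\top+\Psi_0(t),\qquad|\Psi_0(t)|\le Ce^{\sigma_0t}.\tag{5}$$
The same holds trivially for $t<0$. In particular, $\mathbb E|\lambda(t)|\le Ce^{\rho t}$. With $\|r\|_*^2=\int_0^\infty|r|^2e^{-2\sigma t}dt$, the martingale isometry and Cauchy–Schwarz give
$$\mathbb E|(r*dS)(t)|^2\le C\|r\|_*^2e^{\rho t}.\tag{6}$$

For a row of kernels $h$, define
$$r_h(t)=h(t)+\int_0^\infty h(\tau)\Psi_0(t-\tau)\,d\tau,\qquad\text{so that}\qquad\|r_h-h\|_*\le C\|h\|_1.\tag{7}$$
In particular, $\|r_{g'-g''}\|_*\le CD(\vartheta',\vartheta'')$. Put $W_j(t)=\eta_j^\top\int_0^te^{-z_js}dS(s)$. For a candidate, let $h=g'-g$ be the change in row $u$. By (5),
$$\Delta=(\mu'-\mu_u)+F+R,\qquad F(t)=\sum_j\Phi_je^{z_jt}W_j(t-),\qquad R=r_h*dS.\tag{8}$$

Write $\langle r,\tilde r\rangle=\sum_{v=1}^Up_v\int_0^\infty r_v\tilde r_ve^{-\rho t}dt$. We claim that
$$D^2\le C\langle h,h\rangle\le C\big(\langle r_h,r_h\rangle+|\Phi|^2\big).\tag{9}$$
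Between $\delta_v$ and $\delta_v'$ we have $|h_v|\ge c$. On a fixed interval beyond all lags, $|h_v|\ge c|\log(g_v'/g_v)|$. This logarithm is affine, with slope $\beta_v-\beta_v'$ and intercept $\log(a_v'/a_v)+\beta_v'\delta_v'-\beta_v\delta_v$. These two bounds give the first inequality.

For the second, let $k=h+h*\Psi$. The identity $h=k-k*G$ reads
$$h(t)=r_h(t)-(r_h*G)(t)+\sum_j\Phi_j\,\eta_j^\top\int_t^\infty e^{z_j(t-s)}G(s)\,ds.$$
The last integrals are bounded, and Young's inequality applies to the convolution.

**(*ii*) Growth and nonvanishing.** Each $W_j(t)$ converges almost surely to a limit $W_j$, with $L^2$ error $O(e^{-\kappa_jt})$. Put $W=W_1$. By (5) and (6),
$$\|e^{-\rho t}\lambda(t)-Wp\|_{L^2}\le Ce^{-ct}.\tag{10}$$
Hence $\int_0^te^{-\rho s}dN(s)-Wpt$ is bounded in $L^2$ and converges almost surely. Kronecker's lemma gives $e^{-\rho t}N(t)\to Wp/\rho$.

Integration by parts gives
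$$(g_v'*dN_v)(t)=a_v'N_v((t-\delta_v')-)-\beta_v'\int_0^\infty g_v'(\tau)N_v(t-\tau)\,d\tau,\tag{11}$$
and likewise with $S$ in place of $N$. Consequently, almost surely and uniformly over candidates,
$$e^{-\rho t}\lambda'(t)\to W\big(p_u+\Phi_1(\vartheta')\big).\tag{12}$$

Next we show that $W_j\ne0$ almost surely. The process $S$ is additive over immigrant clusters. A cluster founded at node $v$ and time $\tau$ contributes $e^{-z_j\tau}V$ to $W_j$. Here $V$ is $\eta_{j,v}$ plus the limit of a centered $L^2$-bounded martingale, and its law depends only on $v$. Thus $\mathbb P(V\ne0)>0$ for some $v$.

The contribution of the clusters founded in $[0,n]$ is independent of the rest. Given their number and their values of $V$, their founding times are independent and uniform. If some $V$ is nonzero, this contribution has no atoms. So $\mathbb P(W_j=0)\le e^{-cn}$ for every $n$. In particular, $W>0$.

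**(*iii*) Size of the remainder.** Write $\|f\|_T^2=\int_0^Tf^2e^{-\rho t}dt$, with inner product $(\cdot,\cdot)_T$. For a deterministic, locally bounded real row $r$ and $T\ge1$, we show that
$$\mathbb E\Big|\,\|r*dS\|_T^2-TW\langle r,r\rangle\Big|\le C\sqrt T\,\|r\|_*^2.\tag{13}$$

Normalize $\|r\|_*=1$. The drift part of $r*dS$ is $O(e^{\sigma t})$, so its $\|\cdot\|_T$ norm is bounded. By (6), it suffices to treat $r*dM$. Put $\tilde r(t)=e^{-\rho t/2}r(t)$ and $d\tilde M=e^{-\rho s/2}dM$. Pathwise,
$$\|r*dM\|_T^2=\iint d\tilde M(s)^\top k(s,s')\,d\tilde M(s'),\qquad k(s,s')=\int_{s\vee s'}^T\tilde r(t-s)^\top\tilde r(t-s')\,dt.$$
With $\gamma=\rho/2-\sigma$, we have $|k(s,s')|\le e^{-\gamma|s-s'|}$.

The diagonal contributes $\sum_v\int_0^Tk_{vv}(s,s)e^{-\rho s}dN_v(s)$, and $k_{vv}(s,s)=\|\tilde r_v\|_2^2+O(e^{-2\gamma(T-s)})$. By step (*ii*), this contribution is $TW\langle r,r\rangle+O_{L^1}(1)$.

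The rest is the martingale $2\int_0^TH^\top d\tilde M$, where $H(s)=\int_{[0,s)}k(s,s')\,d\tilde M(s')$. The Burkholder–Davis–Gundy inequality and (10) give
$$\mathbb E|H(s)|^4\le C\,\mathbb E\Big(\sum_v\int_0^se^{-2\gamma(s-s')}e^{-\rho s'}dN_v(s')\Big)^2\le C.$$
So this martingale has second moment at most $C\int_0^T\mathbb E[|H|^2|\lambda|]e^{-\rho s}ds\le CT$. This proves (13).

**(*iv*) Oscillation of the remainder.** For $\epsilon\le1$ there is a random variable $\mathcal O_{T,\epsilon}$ with $\mathbb E\,\mathcal O_{T,\epsilon}\le C$ such that, simultaneously for all $\vartheta'$,
$$\Big\|\sup_{\vartheta'':\,D(\vartheta',\vartheta'')\le\epsilon}|R_{\vartheta'}-R_{\vartheta''}|\,\Big\|_T^2\le T\epsilon^2\,\mathcal O_{T,\epsilon}.\tag{14}$$

To see this, set $H(t,\tau)=\int_{[0,t)}\Psi_0(t-\tau-s)\,dS(s)$. By (6), $\mathbb E|H(t,\tau)|^2\le Ce^{\rho t-2\sigma_0\tau}$. Also $\|g'-g''\|_2+\|\beta'g'-\beta''g''\|_2\le C\epsilon$. By (7), (11) and Cauchy–Schwarz, the squared supremum at time $t$ is at most a constant times
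$$\epsilon^2\int_0^\infty\big(|H(t,\tau)|^2+|S(t-\tau)|^2\big)d\tau+\sum_vf(t-\delta_v'),$$
where
$$f(t)=\epsilon^2|S(t-)|^2+\sup_{|s|\le\epsilon^2}|S((t+s)-)-S(t-)|^2.$$
The first term does not involve $\vartheta'$. For the second, $\int_0^Tf(t-\delta_v')e^{-\rho t}dt\le\int_{-1}^Tf(t)e^{-\rho t}dt$, which does not involve $\vartheta'$ either. The first term and $f(t)$ both have expectation at most $C\epsilon^2e^{\rho t}$, the latter by Doob's inequality. This proves (14).

**(*v*) A uniform lower bound.** Put $x_j=e^{(z_j-\rho/2)T}\Phi_j$. We show that for each $\epsilon>0$ there are $c,C$ such that, with probability at least $1-\epsilon$ for large $T$,
$$\|\Delta\|_T^2\ge c\big(|x|^2+TD^2\big)-C\qquad\text{for all candidates}.\tag{15}$$

By dominated convergence, almost surely,
$$\|F\|_T^2=\sum_{j,k}x_j\bar x_k\big(\Gamma_{jk}+o(1)\big),\qquad\Gamma_{jk}=\frac{W_j\overline{W_k}}{z_j+\bar z_k-\rho}.\tag{16}$$
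The matrix $\Gamma$ is the Gram matrix of the functions $W_je^{-(z_j-\rho/2)t}$ on $(0,\infty)$. By step (*ii*), it is positive definite. The cross term satisfies
$$|(F,R)_T|\le C\sup_{j,t}|W_j(t)|\;|x|\,K_T(R),\qquad K_T(R)=\int_0^Te^{-\kappa_m(T-t)}|R|e^{-\rho t/2}dt.\tag{17}$$
Here $K_T(R)\le C\|R\|_T$, and $\mathbb EK_T(R)\le CD$ by (6).

Divide $\{D\ge T^{-1/2}\}$ into $O(\log T)$ dyadic shells $\{q/2<D\le q\}$. Cover each shell by $O((\log T)^{4d})$ balls of radius $q/\log T$ centered in it. By (13) and Markov's inequality, simultaneously at all centers,
$$\|R\|_T^2=TW\langle r_h,r_h\rangle+o_P(1)\,TD^2,\qquad K_T(R)=o_P(1)\sqrt T\,D.$$
Moreover, $(\log T)^{-2}\sum_q\mathcal O_{T,q/\log T}\to0$ in probability. So (14) extends both estimates to all of $\{D\ge T^{-1/2}\}$. On the complement, (14) gives $\|R\|_T=O_P(1)$ uniformly.

Finally, (9) gives $TD^2\le C(T\langle r_h,r_h\rangle+|x|^2)$, and the constant $\mu'-\mu_u$ has bounded $\|\cdot\|_T$ norm. Combining these facts with (8), (16) and (17) proves (15).

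**(*vi*) The local limit.** Consider finitely many sequences of candidates along which the following all converge:
$$\mu',\qquad x,\qquad y=\sqrt T(a'-a,\beta'-\beta),\qquad s=T(\delta'-\delta).$$
Use the same letters for the limits. By (1), $\sqrt T\,h_v=y_v\cdot\nabla g_v-a_v\sqrt T\,j_v+o(1)$ in $L^1\cap L^2$. The spike $\sqrt Tj_v$ tends to zero in $L^1$ and weakly in $L^2$. By (7), the map $h\mapsto r_h$ changes it by $o(1)$.

Now use (13) with polarization, together with (16) and (17). For two such sequences, the second marked by tildes, $(F+R,\tilde F+\tilde R)_T/(Wp_u)$ converges in probability to
$$\frac{\sum_{j,k}\Gamma_{jk}x_j\overline{\tilde x_k}}{Wp_u}+\frac{\langle r_{y\cdot\nabla g},r_{\tilde y\cdot\nabla g}\rangle}{p_u}+\sum_v\mathcal I_v\min(|s_v|,|\tilde s_v|)\mathbf 1\{s_v\tilde s_v>0\}.\tag{18}$$

The baseline affects only early times. In $\log Z_t(\mu',\vartheta)$, both the drift and the predictable variation are bounded by $C\int_0^\infty dt/\lambda_u<\infty$. Hence $Z_t(\mu',\vartheta)\to L(\mu')\in(0,\infty)$ almost surely. The same argument applies when $\mu'$ is the true baseline. The likelihood ratio is thus tight under the alternative, hence uniformly integrable under the truth, and $\mathbb EL(\mu')=1$.

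Almost surely, no $u$-event occurs exactly $\delta_v$ after a $v$-event. So for fixed $t$, along each sequence, $Z_t(\theta')\to Z_t(\mu',\vartheta)$ and $\int_0^t(F+R)^2\to0$. Choose $t_T\to\infty$ so slowly that $Z_{t_T}(\theta')\to L(\mu')$ and $\int_0^{t_T}(F+R)^2\to0$ in probability.

By (12), $\Delta/\lambda_u\to0$ and $e^{-\rho t}\lambda_u\to Wp_u$ uniformly on $t\ge t_T$. Therefore $\int_{t_T}^T\Delta\tilde\Delta/\lambda_u$ converges to (18), and the integrated error in (2) vanishes. Lemma 6 gives joint convergence of the likelihood ratios to
$$Z=L(\mu')\,Z^{(1)}(x)\,Z^{(2)}(y)\prod_vZ_v^{\rm B}(s_v).\tag{19}$$
Given the path, the factors after $L$ are independent. Each of $Z^{(1)},Z^{(2)}$ has the form $\exp(\mathcal G-\frac12\operatorname{Var}\mathcal G)$, where $\mathcal G$ is a conditionally centered Gaussian linear form. Their covariances are the first and second terms of (18). In particular, $Z>0$ and $\mathbb EZ=1$.

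**(*vii*) Coordinates.** If $m<3d$, put $k=m$. Otherwise let $k$ be the number of $j$ with $\kappa_j>\kappa_{3d}$. Then $k<3d$, and $\{z_1,\dots,z_k\}$ is closed under conjugation. So $(\Phi_1,\dots,\Phi_k)$ takes values in a real space of dimension $k$.

Choose any $3d-k$ entries of $\vartheta'-\vartheta$, and call them *free*. By regularity, these entries and $\Phi_1,\dots,\Phi_k$ form a smooth bi-Lipschitz chart on a neighborhood of $\vartheta$. Let $\mathcal N$ be this neighborhood times the whole interval of baselines. The coordinates $w$ consist of $\mu'$, the real coordinates of $(x_1,\dots,x_k)$, and the free entries, chosen and scaled as follows.

| Case | Free entries | Multiplied by |
|---|---|---|
| (a) | all $d$ lags, and $2d-m$ others | $T$ for lags, $\sqrt T$ for the others |
| (b) | any $3d-m$ lags | $T$ |
| (c) | any set containing the lag of interest | $e^{\kappa_{3d}T}$ |

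The prior meets the requirements of Lemma 7, and $\pi_\infty$ depends only on $\mu'$.

*Condition (H).* In each case, two points of a unit cube are at $D$-distance $O(T^{-1/2})$, and their full vectors $x$ differ by $O(1)$. In case (c) this uses $\kappa_j\le\kappa_{3d}$ for $j>k$. By (8) and (14), the oscillation of $\lambda'$ over a cube has $\|\cdot\|_T$ norm $O_P(1)$, uniformly over cubes.

Also $|x|^2+TD^2\ge c|w|-C$. This is immediate in cases (a) and (b). In case (c), regularity gives $|\vartheta'-\vartheta|\le C|(\Phi_1,\dots,\Phi_{3d})|$ after shrinking $\mathcal N$, which suffices. Finally, $\sup_{t,\theta'}e^{-\rho t}\lambda'(t)<\infty$ almost surely. So the integral in (H) is at least a positive random constant times $\|\bar\lambda-\lambda_u\|_T^2$. Now (15) gives (H).

*Condition (L).* Let $w$ converge. The values $\Phi_1,\dots,\Phi_k$ are negligible on the scale of the free entries. We linearize the inverse chart and apply (19).

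In case (a), $y$ converges to a linear function of the free coordinates that are not lags. The limit (19) factorizes, and integrating out all but the lags gives the stated density.

In case (b), $T(\vartheta'-\vartheta)$ converges to the unique real vector in $\ker J$ with the given free entries. Hence $y=0$ and $s\in\mathcal V$. Integrating out $\mu'$ and $x$ gives the stated density.

In case (c), $y=s=0$. The vector $e^{\kappa_{3d}T}(\vartheta'-\vartheta)$ converges to the unique real $\dot\vartheta$ that has the given free entries and is annihilated by the first $k$ rows of $J$. For $j>k$,
$$x_j=e^{(\kappa_j-\kappa_{3d})T+iT\operatorname{Im}z_j}\big((J\dot\vartheta)_j+o(1)\big).$$
Every sequence of times has a subsequence along which the phases converge. Along it, $x$ converges to a linear function of the $3d$ kernel coordinates. This function is injective, because the first $3d$ rows of $J$ are independent. So (19) is proportional to a nondegenerate Gaussian density in these coordinates. Since this holds for every such subsequence, the assertions in (c) hold along the whole sequence.

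Lemma 7 now gives the posterior statements conditionally on $\mathcal N$. For the lower bound, take $\mu'=\mu_u$, set the coordinate of the chosen lag to $K$, and set the other kernel coordinates to zero. Lemma 7 gives contiguity.

**(*viii*) Consistency.** It remains to show that the posterior mass of $\mathcal N$ tends to one for almost every supercritical $\theta$. We follow Doob's (1949) martingale argument.

Draw $\theta$ from the prior, generate an infinite path, and draw a full parameter $\theta'$ independently from the conditional law of $\theta$ given the path. The joint law is symmetric in $\theta$ and $\theta'$. It suffices to show that $\vartheta'=\vartheta$ almost surely when $\theta$ is supercritical. The conditional law of $\vartheta$ is then a point mass, and martingale convergence and Fubini's theorem give consistency almost everywhere.

By Proposition 1 and step (*ii*), $t^{-1}\log N_t\to\rho$. Under a parameter with $R_0\le1$, we have $\mathbb EN_t=O(e^{\epsilon t})$ for all $\epsilon>0$, so growth is subexponential. Hence $\theta'$ is almost surely regular and supercritical, with the same $\rho$. Let $S'$ be the process $S$ computed with $\theta'$.

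The transform $\hat S(z)=\int_0^\infty e^{-zt}dS$ converges almost surely at every rational $z>\rho/2$. It is therefore analytic on $\operatorname{Re}z>\rho/2$. By symmetry, so is $\hat S'$. For $\operatorname{Re}z>\rho$,
$$\hat S-\hat S'=(\hat G'-\hat G)(I-\hat G)^{-1}\hat S.$$
Row $u$ of the right side has residue $\Phi_j(\vartheta')W_j$ at $z_j$. Thus $\Phi(\vartheta')=0$, and
$$R=(g'-g)*dN,\qquad dS_u-dS_u'=R\,dt.\tag{20}$$

Fix a rational $\epsilon>0$, and write $\bar f(t)=\epsilon^{-1}\int_{t-\epsilon}^tf$, with $f=0$ at negative times. Under $\theta$, we claim that, in probability and uniformly over all candidates,
$$\frac1T\int_0^T\bar R\,e^{-\rho t}dS_u\to0,\qquad\frac1T(\bar R,R)_T\to W\langle\bar r_h,r_h\rangle.\tag{21}$$
For a fixed candidate, the first integral has drift $O_P(1)$ and predictable variation $O_P(T)$, by (6) and (12). The second limit is (13).

By Fubini's theorem, the first integral equals $\int_0^TRe^{-\rho t/2}H\,dt$, where
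$$H(t)=\epsilon^{-1}e^{\rho t/2}\int_t^{(t+\epsilon)\wedge T}e^{-\rho s}dS_u(s).$$
The second moment of $H(t)$ is bounded in $t$ and $T$. Cauchy–Schwarz, (14) and a finite net therefore make both limits uniform.

By uniformity, we may insert the random $\vartheta'$ in (21). Exchanging $\theta$ and $\theta'$ only changes the sign of $R$ in (20), so the first limit also holds with $S_u'$. Subtracting the two versions gives $\langle\bar r_h,r_h\rangle=0$. Letting $\epsilon\to0$ gives $r_h=0$, and (9) gives $\vartheta'=\vartheta$. ∎

## E Detailed Proof of Regularity (Proposition 1)

Let $E$ be the number of edges, and let $\omega=(a,\beta,\delta)\in\mathbb R^{3E}$. Put $P(Y)=\det(I-Y)$, a polynomial in the edge entries $Y_e$. Then $\chi=P(Y)$ at $Y_e=a_ee^{-z\delta_e}/(z+\beta_e)$. We repeatedly use that a nonzero holomorphic function on a polydisc vanishes at a Lebesgue-null set of real points.

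**(*i*) $P$ is irreducible.** This is a form of a classical theorem of Frobenius. The monomials of $P$ are the unions of vertex-disjoint directed cycles. Since $P$ is affine in each variable, the two factors in any factorization use disjoint variables. Both have nonzero constant terms. So their monomials are monomials of $P$, and so is every product of one monomial from each.

It follows that each simple cycle lies within one factor, and that two cycles sharing a vertex lie in the same factor. By strong connectivity, one factor is constant. Hence $\mathcal X=\mathbb C\times\{P=0\}$ is an irreducible variety of dimension $E$.

**(*ii*) Roots are almost always simple.** Fix $\beta$ and $\delta$, and map $(z,Y)\in\mathcal X$ to $a=(Y_e(z+\beta_e)e^{z\delta_e})_e\in\mathbb C^E$. Suppose $z$ is a multiple root for $a$. Either $(z,Y)$ is a singular point of $\mathcal X$, or the vector $(1,\partial_zY)$ is tangent to $\mathcal X$ and is killed by the differential of this map.

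The singular locus has dimension below $E$. By Sard's theorem, such $a$ form a null set in $\mathbb C^E$. So the discriminant of each local Weierstrass polynomial of $\chi$ is a nonzero holomorphic function of $a$. A countable cover and Fubini's theorem show that all roots are simple for almost every real $\omega$.

From now on, let $\zeta_1,\dots,\zeta_n$ be distinct holomorphic branches of simple roots on a polydisc about a positive $\omega$. Countably many such families cover all tuples of distinct simple roots.

**(*iii*) No linear relations.** Fix a real $\delta$ in the polydisc. We claim that no nontrivial combination $\sum_jc_j\zeta_j$ is constant in $(a,\beta)$.

Suppose one is, and discard the terms with $c_j=0$. Fix a real point $(a,\beta)$. Since $\zeta_1$ is simple, some edge $e$ has $\partial P/\partial Y_e\ne0$ there. Vary only $s=1/a_e$ and $t=\beta_e/a_e$. Since $Y_e=e^{-z\delta_e}/(sz+t)$, implicit differentiation gives Burgers' equation,
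$$\partial_s\zeta_j=\zeta_j\,\partial_t\zeta_j.$$
The sums $m_l=\sum_jc_j\zeta_j^l$ therefore satisfy $\partial_tm_{l+1}=\frac{l+1}{l}\partial_sm_l$ for $l\ge1$. Both $m_0$ and $m_1$ are constant, so by induction every $m_l$ is a polynomial in $t$.

Fix $s$. The coefficients of $\prod_j(X-\zeta_j)$ solve a linear system with matrix $(m_{i+l})_{0\le i,l<n}$ and right side $(-m_{i+n})_i$. Its determinant is $\prod_jc_j\prod_{i<j}(\zeta_i-\zeta_j)^2\ne0$. Hence $\zeta_1$ is algebraic in $t$.

Write $P=P_0+Y_eP_1$. The characteristic equation says that $s\zeta_1+t=f(\zeta_1)$, where
$$f(z)=-e^{-z\delta_e}P_1(Y(z))/P_0(Y(z)).$$
The function $f$ is meromorphic on $\mathbb C$ and does not involve $t$. Thus $\zeta_1$ is nonconstant in $t$, and $f$ is a nonzero algebraic function. It satisfies a relation $q_0+q_1f+\dots+q_lf^l=0$ with polynomials $q_i$ and $q_0\ne0$.

But $f$ decays exponentially as $z\to+\infty$, because $P_0\to1$ and $P_1$ stays bounded. This forces $q_0\to0$, a contradiction.

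A root $z$ with real part $\rho/2$ satisfies $z+\bar z-\rho=0$, which is a nontrivial linear relation among roots. By the claim, it occurs only on a null set.

**(*iv*) No algebraic relations.** We use the following result (Ax, 1971, Theorem 3).

*If $y_1,\dots,y_k$ are holomorphic on a polydisc and linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(y,e^y)$ has transcendence degree at least $k+r$ over $\mathbb C$, where $r$ is the generic rank of the Jacobian of $y$.*

Apply it to the $nE$ functions $-\delta_e\zeta_j$. They are independent over $\mathbb Q$ modulo constants, by step (*iii*) at a point $\delta$ with rationally independent entries.

We can choose $3E-r$ coordinates of $\omega$ whose differentials complete those of $y$ to full rank. These coordinates are algebraically independent over $\mathbb C(y,e^y)$. Write $Y^{(j)}=\hat G(\zeta_j)$. The field $\mathbb C(\omega,\zeta_j,Y^{(j)}:j\le n)$ contains $y$ and $e^y$, so its transcendence degree is at least $nE+3E$. Over $\mathbb C(\omega)$ it is at least $nE$.

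The point $(\zeta_j,Y^{(j)})_{j\le n}$ lies on $\mathcal X^n$, which is irreducible of dimension $nE$ over $\mathbb C(\omega)$. It is therefore a generic point: a polynomial with coefficients in $\mathbb C(\omega)$ that vanishes there vanishes on all of $\mathcal X^n$.

**(*v*) The minors of $J$.** Let $\xi(Y)$ be the first column of the adjugate of $I-Y$. At a simple visible root it is a multiple of $\xi_j$. So the corresponding multiple of row $j$ of $J$ consists of the values of the $3d$ functions
$$\xi_v(Y)\,Y_{uv}\cdot\Big(\frac1{a_v},\ -\frac1{z+\beta_v},\ -z\Big),\qquad v\to u.$$

For every positive $\omega$, these functions are linearly independent on $\mathcal X$. To see this, restrict to row-stochastic $Y$ with positive edge entries. There $\xi(Y)$ is a nonzero multiple of the all-ones vector, and $(Y_{uv})_v$ ranges over all positive probability vectors. The variable $z$ is free, and $1$, $1/(z+\beta_v)$ and $z$ are linearly independent.

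Consequently, the determinant of any $n$ of these functions at $n$ points does not vanish identically on $\mathcal X^n$. After clearing denominators, step (*iv*) shows that its value at $(\zeta_j,Y^{(j)})_j$ is a nonzero holomorphic function of $\omega$. It vanishes only on a null set. Taking the countable union over nodes, minors and families of branches completes the proof. ∎
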